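\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\BD}{\mathbb{BD}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{The asymptotically best constant in McDiarmid's inequality for geometrically ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Markov chains on standard Borel spaces with a set $\cC$ from which the return time satisfies $\EE_x[u^{\sigma_\cC}]\le M$ and the distance to equilibrium is at most $Lr^n$. We prove that, as $u\downarrow1$ with $M,r,L$ fixed, the best constant in the bounded difference inequality for such chains, started in $\cC$, is equivalent to $\frac{M-r}{M-1}\log u$. Three-state chains attain this limit. The proof uses time reversal and a multi-step version of the Azuma--Hoeffding inequality, which also gives the exact constant for chains with a given Dobrushin coefficient.
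\end{abstract}

\noindent{\small{\bf Keywords:} Concentration inequalities; Markov chains; Geometric ergodicity; Optimal constants; Hitting times.}

\noindent{\small{\bf AMS MSC 2010:} 60J05; 60E15; 60G42.}

\section{Introduction}

This note determines how far the constant in McDiarmid's inequality can be improved for geometrically ergodic Markov chains with long return times. Given non-negative numbers $c=(c_0,\dots,c_{n-1})$, write $f\in\BD(c)$ if $f:\sX^n\to\mathbb R$ is measurable and
\[
|f(x)-f(y)|\le\sum_{i=0}^{n-1}c_i\mathbf 1_{\{x_i\ne y_i\}}\qquad\text{for all }x,y\in\sX^n .
\]
Let $\|c\|^2=\sum_ic_i^2$ and $f(X)=f(X_0,\dots,X_{n-1})$. For independent variables, $f(X)$ exceeds its mean by more than $t$ with probability at most $\rme^{-2t^2/\|c\|^2}$ \cite{McD}. For a geometrically ergodic chain started at a point $x$ of a geometrically recurrent small set $\cC$, Dedecker and Gou\"ezel \cite{DG} obtained a bound of the form
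\begin{equation}\label{eq:mcd}
\PP_x\big(f(X)-\EE_x[f(X)]>t\big)\le\rme^{-\beta t^2/\|c\|^2},\qquad t>0 .
\end{equation}
Havet, Lerasle, Moulines and Vernet \cite{HLMV} made $\beta$ explicit. Suppose that, uniformly over $x\in\cC$, the return time to $\cC$ satisfies $\EE_x[u^{\sigma_\cC}]\le M$ and the law of $X_n$ is within $Lr^n$ of equilibrium. They prove \eqref{eq:mcd} with
\[
\beta=\frac{(1-r\vee u^{-1/4})^2}{16L}\Big(\frac5{\log u}+4ML\Big)^{-1},
\]
which is equivalent to $(\log u)^3/(1280L)$ as $u\downarrow1$. We know of no later improvement under these assumptions. The recent approach of \cite{CGT} gives constants in terms of the radius of a finitary coding instead.

We show that, on standard Borel spaces and for fixed $M,r,L$, the best possible constant $\beta_*(u)$ satisfies
\[
\lim_{u\downarrow1}\frac{\beta_*(u)}{\log u}=\frac{M-r}{M-1}.
\]
In particular, $L$ plays no role in the limit. The bound from above comes from sums along three-state chains. Most of the work is to prove that no other chain and no other function does worse, even by a constant factor.

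This requires a sharp constant for uniformly ergodic chains, and to our knowledge none was available for general functions. If the Dobrushin coefficient is $\alpha<1$, the transportation and martingale methods multiply $\|c\|^2$ by $(1-\alpha)^{-2}$; see \cite{Marton,KR} and \cite[Chapter 23]{DMPS}. Paulin \cite{Paulin} uses blocks to reduce this factor to a numerical multiple of the mixing time. For \emph{sums}, more is known: Delyon \cite{Delyon} has bounds that are linear in the dependence coefficients, and the optimal factor is $(1+\lambda)/(1-\lambda)$ when $\lambda$ is the $L^2$ contraction rate \cite{LP,FJS}. We prove that the optimal factor for all functions with bounded differences is $(1+\alpha)/(1-\alpha)$. This applies to the geometrically ergodic case because, over times comparable to the hitting time of $\cC$, the chain read backwards is close to a uniformly ergodic one.

Section~\ref{sec:setting} sets out the assumptions and proves the martingale inequality on which the note rests. Section~\ref{sec:main} contains the three theorems and their proofs.

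\section{Notations and assumptions}\label{sec:setting}

Except in Remark~\ref{rem:two}, $\sX$ is a standard Borel space. Regular conditional laws therefore exist, and positive parts and optimal couplings of kernels can be chosen measurably. We fix a point $x^*\in\sX$ and set $\dtv(\xi,\xi')=\sup_B|\xi(B)-\xi'(B)|$.

Let $P$ be a Markov kernel, $(X_n)_{n\ge0}$ the canonical chain, $(\cF_n)$ its filtration and $\theta$ the shift. Its law is $\PP_\xi$ when $X_0\sim\xi$, and $\PP_x$ when $X_0=x$. We regard $f\in\BD(c)$ as a function of the whole path, with $c_j=0$ for $j\ge n$, and write $x_i^j=(x_i,\dots,x_j)$. Set
\[
g_k(x_0^k)=\EE_{x_k}[f(x_0^k,X_1,X_2,\dots)],
\]
so that $\EE_\xi[f(X)|\cF_k]=g_k(X_0^k)$. For a measurable set $\cC$, let $\tau_\cC^t=\inf\{j\ge t:X_j\in\cC\}$, $\tau_\cC=\tau_\cC^0$ and $\sigma_\cC=\tau_\cC^1$. The assumptions are those of \cite{HLMV}.
\begin{itemize}
\item[{\bf H1}] $P$ is irreducible and aperiodic, and has a unique invariant probability $\pi$.
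\item[{\bf H2}] $\cC$ is non-empty and $\sup_{x\in\cC}\EE_x[u^{\sigma_\cC}]\le M$, where $1<u\le M$.
\item[{\bf H3}] $\dtv(P^n(x,\cdot),\pi)\le Lr^n$ for all $x\in\cC$ and $n\ge0$, where $0<r<1\le L$.
\end{itemize}
Two time scales appear below:
\[
T=1+\frac{1+\log L}{\log(1/r)},\qquad H=\EE_\pi[\tau_\cC].
\]
Put $\delta_n=1\wedge\rme^{1-n/T}$ and $D=\sum_{n\ge1}\delta_n\le2T$. Since $1\wedge Lr^n\le(Lr^n)^{1/(1+\log L)}$, the distance in {\bf H3} is at most $\delta_n$.

By Goldstein's theorem \cite{Goldstein}, $\PP_\xi$ and $\PP_{\xi'}$ can be coupled so that, for every $i$, the two paths differ at some time $j\ge i$ with probability $\dtv(\xi P^i,\xi'P^i)$. This gives the following known bound.

\begin{lemma}\label{lem:coupling}
For $f\in\BD(c)$, $\ |\EE_\xi[f(X)]-\EE_{\xi'}[f(X)]|\le\sum_ic_i\,\dtv(\xi P^i,\xi'P^i)$.
\end{lemma}

\begin{remark}\label{rem:two}\rm
On an arbitrary measurable space, \cite[Lemma 1]{HLMV} gives this bound with an extra factor $2$. A classical non-measurable set shows that the factor cannot be lowered there. Split $[0,1]$ into two sets $E,E'$ of outer Lebesgue measure one. Let $\sX$ be the disjoint union of $E$, $E'$ and $[0,1]$, each with its trace Borel $\sigma$-field, and let $P$ send each point $x$ to its copy $\iota(x)$ in $[0,1]$. The traces $\xi,\xi'$ of Lebesgue measure on $E,E'$ satisfy $\xi P=\xi'P$. The function $f(x,y)=\mathbf 1_{\{y=\iota(x)\}}(\mathbf 1_E(x)-\mathbf 1_{E'}(x))$ is in $\BD(1,1)$, because each row and each column has at most one non-zero entry. The two sides in Lemma~\ref{lem:coupling} are then $2$ and $1$.
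\end{remark}

The next lemma is our main tool. Its assumption for $i=k-1$ alone is that of the Azuma--Hoeffding inequality, which gives $(c_j+\Gamma_j)^2$ in place of $c_j(c_j+2\Gamma_j)$. Using all pairs $i<k$ removes the term $\Gamma_j^2$, which dominates for slowly mixing chains.

\begin{lemma}\label{lem:mart}
Let $(G_j)_{0\le j\le n}$ be a bounded martingale for a filtration $(\cG_j)$, with $G_0$ constant. Let $c_j,\Gamma_j$, $1\le j\le n$, be non-negative numbers with $\Gamma_n=0$. Suppose that, for all $0\le i<k\le n$, there is a $\cG_i$-measurable variable $m_{i,k}$ such that
\begin{equation}\label{eq:osc}
2|G_k-m_{i,k}|\le c_{i+1}+\dots+c_k+\Gamma_k\quad\text{a.s.}
\end{equation}
Then
\[
\log\EE[\rme^{G_n-G_0}]\le\frac18\sum_{j=1}^nc_j(c_j+2\Gamma_j).
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that every $c_j$ is positive. Put $h_j=c_j+\Gamma_j$ and $\rho_j=\Gamma_j/h_j$, so that $\rho_n=0$.

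We first make the centres $m_{i,k}$ vary slowly with $i$. Set $m_{k,k}=G_k$ and $b_{0,k}=m_{0,k}$. For $1\le i\le k$, let $b_{i,k}$ be the point of $[b_{i-1,k}-c_i/2,\,b_{i-1,k}+c_i/2]$ nearest to $m_{i,k}$. By induction on $i$, \eqref{eq:osc} holds with $b_{i,k}$ in place of $m_{i,k}$, including for $i=k$. Indeed, if $b_{i,k}=b_{i-1,k}+c_i/2<m_{i,k}$, the upper bound on $G_k-b_{i,k}$ follows from the induction hypothesis and the lower bound from \eqref{eq:osc}. The opposite case is symmetric.

Next, we average these centres over the horizon $k$. For $j<k\le n$, let $a_{j,k}=\rho_{j+1}\cdots\rho_{k-1}(1-\rho_k)$, so that $\sum_{k>j}a_{j,k}=1$. Define the adapted process $B_j=\sum_{k>j}a_{j,k}b_{j,k}$ for $j<n$, and $B_n=G_n$. Then
\[
\rho_jB_j+(1-\rho_j)G_j-B_{j-1}=\sum_{k\ge j}a_{j-1,k}(b_{j,k}-b_{j-1,k})+(1-\rho_j)(G_j-b_{j,j}).
\]
The right side is bounded in absolute value by $\{c_j+(1-\rho_j)\Gamma_j\}/2=h_j^{-1}\int_{\Gamma_j}^{h_j}y\,\rmd y$. Hence there is a random $\vartheta_j\in[-1,1]$ such that
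\begin{equation}\label{eq:rec}
h_j(G_j-B_{j-1})=\Gamma_j(G_j-B_j)+\int_{\Gamma_j}^{h_j}\vartheta_jy\,\rmd y .
\end{equation}
Define numbers $\gamma_j$ by $\gamma_n=1$ and $h_j\gamma_{j-1}=\Gamma_j\gamma_j+\int_{\Gamma_j}^{h_j}(1+y^2/4)\,\rmd y$, and set
\[
w_j=\gamma_j+G_j-B_j,\qquad\tilde w_j=\gamma_{j-1}+G_j-B_{j-1}.
\]
Then $w_n=1$ and $w_{j-1}=\EE[\tilde w_j|\cG_{j-1}]$. By \eqref{eq:rec}, $\tilde w_j=v(h_j)$, where
\[
v(y)=\frac1y\Big(\Gamma_jw_j+\int_{\Gamma_j}^yp(z)\,\rmd z\Big),\qquad p(y)=1+\vartheta_jy+\frac{y^2}4 .
\]
Since $(1-y/2)^2\le p(y)\le(1+y/2)^2$, a backward induction on $j$ shows that $w_j$, $\tilde w_j$ and $v$ are positive. Moreover, $|\sqrt{p(y)}-1|\le y/2$.

Let $\psi(w)=w-\log w\ge1$. As $v'=(p-v)/y$,
\[
\frac{\rmd}{\rmd y}\psi(v(y))=\frac1y\Big(p+1-v-\frac pv\Big)\le\frac{(\sqrt p-1)^2}y\le\frac y4 .
\]
As $y\downarrow\Gamma_j$, $v(y)$ tends to $w_j$ if $\Gamma_j>0$, and to the minimiser $1$ of $\psi$ if $\Gamma_j=0$. In both cases, integration yields
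\[
\psi(\tilde w_j)\le\psi(w_j)+\lambda_j,\qquad\lambda_j=(h_j^2-\Gamma_j^2)/8=c_j(c_j+2\Gamma_j)/8 .
\]
Finally, let $Z_j=\rme^{G_j-\psi(w_j)}=w_j\rme^{B_j-\gamma_j}$. Then
\[
Z_j\le\rme^{\lambda_j}\rme^{G_j-\psi(\tilde w_j)}=\rme^{\lambda_j}\,\tilde w_j\,\rme^{B_{j-1}-\gamma_{j-1}},
\]
so $\EE[Z_j|\cG_{j-1}]\le\rme^{\lambda_j}Z_{j-1}$. The lemma follows, because $Z_n=\rme^{G_n-1}$ and $Z_0\le\rme^{G_0-1}$.
\end{proof}

\section{Main results}\label{sec:main}

Fix $M>1$, $r\in(0,1)$ and $L\ge1$. For $1<u\le M$, let $\beta_*(u)$ be the supremum of the $\beta$ with the following property: whenever a kernel on a standard Borel space and a set $\cC$ satisfy {\bf H1}--{\bf H3} with these constants, \eqref{eq:mcd} holds for all $x\in\cC$, all $n$ and $c\ne0$, and all $f\in\BD(c)$.

\begin{theorem}\label{thm:limit}
We have
\[
\lim_{u\downarrow1}\frac{\beta_*(u)}{\log u}=\frac{M-r}{M-1}.
\]
The limit is the same if \eqref{eq:mcd} is only required for sums along reversible three-state chains, and if its right side is multiplied by any constant larger than one.
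\end{theorem}

The bound from below on $\beta_*$ comes from an inequality for each individual chain, which does not use {\bf H2}.

\begin{theorem}\label{thm:hit}
For every $\eps>0$, there is a finite $K_\eps$, depending only on $\eps$, such that the following holds. If $\sX$ is standard Borel, {\bf H1} and {\bf H3} hold and $\pi(\cC)>0$, then $H\le3T/\pi(\cC)$, and \eqref{eq:mcd} holds for all $x\in\cC$ and $f\in\BD(c)$ with
\[
1/\beta=(1+\eps)H+K_\eps T .
\]
\end{theorem}

The examples used for Theorem~\ref{thm:limit} show that the coefficient of $H$ cannot be smaller than $1$. We make no attempt to optimise $K_\eps$, and we do not determine $\beta_*(u)$ for fixed $u$.

Theorem~\ref{thm:hit} in turn relies on a non-asymptotic inequality. Let $\Delta(0)=1$ and $\Delta(k)=\sup_{x,y}\dtv(P^k(x,\cdot),P^k(y,\cdot))$ for $k\ge1$.

\begin{theorem}\label{thm:unif}
For any kernel on a standard Borel space, any initial law $\xi$ and any $f\in\BD(c)$,
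\begin{equation}\label{eq:unif}
\log\EE_\xi\big[\rme^{f(X)-\EE_\xi[f(X)]}\big]\le\frac18\sum_{i,j}c_ic_j\Delta(|i-j|)\le\frac{\|c\|^2}8\Big(1+2\sum_{k\ge1}\Delta(k)\Big).
\end{equation}
In particular, if $\Delta(1)\le\alpha<1$, then for all $t>0$,
\[
\PP_\xi\big(f(X)-\EE_\xi[f(X)]>t\big)\le\exp\Big(-\frac{1-\alpha}{1+\alpha}\,\frac{2t^2}{\|c\|^2}\Big),
\]
and for no $\alpha\in[0,1)$ can the factor $(1-\alpha)/(1+\alpha)$ be increased.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Let $\Gamma_k=\sum_{j>k}c_j\Delta(j-k)$. By Lemma~\ref{lem:coupling}, $g_k\in\BD(c_0,\dots,c_{k-1},c_k+\Gamma_k)$. Let $\cF_{-1}$ be trivial. For $-1\le i<k$, the support of the conditional law of $g_k(X_0^k)$ given $\cF_i$ has diameter at most $c_{i+1}+\dots+c_k+\Gamma_k$. Take for $m_{i,k}$ the midpoint of its convex hull. Lemma~\ref{lem:mart}, with indices shifted by one, gives the first inequality in \eqref{eq:unif}, and $2c_ic_j\le c_i^2+c_j^2$ gives the second. The tail bound follows from $\Delta(k)\le\alpha^k$ and Chernoff's method.

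For optimality, take the stationary symmetric chain on $\{0,1\}$ with second eigenvalue $\alpha$. It has $\Delta(1)=\alpha$, and $\sum_{i<n}X_i$ has asymptotic variance $\varsigma^2=(1+\alpha)/\{4(1-\alpha)\}$. By the central limit theorem, a tail bound $K\rme^{-\beta t^2/n}$ valid for all $n$ and $t$ implies $\PP(\mathcal N(0,\varsigma^2)>y)\le K\rme^{-\beta y^2}$ for all $y>0$. This forces
\begin{equation}\label{eq:clt}
1/\beta\ge2\varsigma^2 ,
\end{equation}
which is the claim.
\end{proof}

The two remaining proofs use the law of $\tau_\cC$ in equilibrium. Write
\[
S(n)=\PP_\pi(\tau_\cC\ge n),\qquad q_n=1-S(n),\qquad s_n=\PP_\pi(\tau_\cC=n).
\]
By stationarity, $(s_n)$ is non-increasing. The following lemma is a form of the classical approximate lack of memory of hitting times \cite{Aldous,GS}. Here it only needs mixing from $\cC$.

\begin{lemma}\label{lem:hit}
Assume {\bf H1}, {\bf H3} and $\pi(\cC)>0$. Then $H+1\le(1+D)/\pi(\cC)$ and, for $n\ge0$ and $\ell\ge1$,
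\begin{gather}
|S(n+\ell)-S(n)S(\ell)|\le\sum_{j<n}s_j\delta_{n-j},\label{eq:mult}\\
\frac{\ell-D}{H+1+\ell}\le q_\ell\le\frac{\ell+D}{H+1}.\label{eq:q}
\end{gather}
\end{lemma}

\begin{proof}
By stationarity,
\[
S(n+\ell)=S(\ell)-\sum_{j<n}\PP_\pi(\tau_\cC=j,\ \tau_\cC\circ\theta^n\ge\ell).
\]
By the Markov property at time $j$ and {\bf H3}, the $j$th term differs from $s_jS(\ell)$ by at most $s_j\delta_{n-j}$. This proves \eqref{eq:mult}. For $\ell=1$, it gives $\pi(\cC)S(n)\le s_n+\sum_{j<n}s_j\delta_{n-j}$. Summing over $n$ bounds $H+1=\sum_{n\ge0}S(n)$. Summing \eqref{eq:mult} over $n$ now gives
\[
\Big|q_\ell(H+1)-\sum_{n<\ell}S(n)\Big|\le D .
\]
The last sum lies between $\ell(1-q_\ell)$ and $\ell$, whence \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
The bound on $H$ follows from Lemma~\ref{lem:hit}. Fix $\eps\in(0,1/2)$. The letter $K$ denotes constants that depend only on $\eps$ and may change from line to line. There are two further parameters: $A\ge1$ is large in terms of $\eps$, and $\eta>0$ is small in terms of $\eps$ and $A$. The constants $K$ depend on neither. Set
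\[
\Theta=H+1+T/\eta^2,\quad V_k=(1+\eps)^k\Theta,\quad\ell=\lceil\eta\Theta\rceil,\quad N=\lceil A\Theta\rceil,\quad q=\ell/V_1 .
\]
Then $\ell\le2\eta\Theta$, $N\le2A\Theta$, $T\le\eta^2\Theta\le\eta\ell$ and $\delta_\ell\le\rme^{1-1/\eta}\le\eta$. By \eqref{eq:q},
\begin{equation}\label{eq:ql}
q_\ell\ge(1-4\eta)\ell/\Theta\ge q .
\end{equation}

As in \cite{DG,HLMV}, we expand $f(X)$ along visits to $\cC$, but we use at most one visit in every $N$ steps. Fact~1 controls the wait for that visit. Fact~2 treats the stretch before it, backwards in time. Fact~3 combines them to bound one martingale increment.

\medskip\noindent
{\bf Fact 1.} \emph{For $x\in\cC$ and integers $t,n\ge0$, $\ \PP_x(\tau_\cC^t-t\ge n)\le K\rme^{-n/V_2}$.}

\begin{proof}[Proof of Fact 1]
Let $\lambda=1/V_1$ and $Z_m=\sum_{n\le m}\rme^{\lambda n}S(n)$. We have
\[
\sum_{n\ge1}\rme^{\lambda n}\delta_n\le\frac{\rme T}{1-\lambda T}\le3T,\qquad\sum_{j\le m}\rme^{\lambda j}s_j\le1+\lambda Z_m,
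\]
the second bound by summation by parts. Multiply \eqref{eq:mult} by $\rme^{\lambda n}$ and sum over $n\le m$ to get
\[
\rme^{-\lambda\ell}Z_m-\ell\le S(\ell)Z_m+3T(1+\lambda Z_m).
\]
By \eqref{eq:ql},
\[
\rme^{-\lambda\ell}-S(\ell)-3T\lambda\ge q_\ell-\lambda\ell-3T\lambda\ge\frac\ell\Theta\Big(\frac\eps{1+\eps}-7\eta\Big)\ge\frac{\eps\ell}{2\Theta}.
\]
As $\ell+3T\le2\ell$, it follows that $Z_m\le4\Theta/\eps$ for all $m$. Therefore $\EE_\pi[\rme^{\lambda\tau_\cC}]\le K$ and $S(n)\le K\rme^{-n/V_1}$.

On $\{\tau_\cC^t-t\ge n\}$, the chain avoids $\cC$ during $[t+k,t+n)$ for any $0\le k\le n$. By {\bf H3}, this has probability at most $S(n-k)+\delta_k$. Take $k=\lceil\eps n/(1+\eps)\rceil$ and use $T\le\eps\Theta$.
\end{proof}

\noindent
{\bf Fact 2.} \emph{Let $x\in\cC$, $1\le t\le N$ and $\cG=\sigma(X_j,\,j\ge t)$. On an extension of the probability space, there is a vector $Y=(Y_1,\dots,Y_{t-1})$ such that
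\begin{equation}\label{eq:close}
\EE_x\big[\#\{1\le j<t:Y_j\ne X_j\}\big]\le16A^2\eta\Theta .
\end{equation}
Its conditional law given $\cG$ is $\Lambda_{X_t}$, for a kernel $\Lambda$ with the following property: for all $y,y'\in\sX$ and $h\in\BD(c_1,\dots,c_{t-1})$,}
\begin{equation}\label{eq:ideal}
\log\Lambda_y\big(\rme^{h-\Lambda_y(h)}\big)\le\frac{V_2}4\sum_{j=1}^{t-1}c_j^2,\qquad|\Lambda_y(h)-\Lambda_{y'}(h)|\le\sum_{j=1}^{t-1}c_j\rme^{1-(t-j)/V_1}.
\end{equation}

\begin{proof}[Proof of Fact 2]
Under $\PP_\pi$, let $\mu$ be the law of $(X_0,X_\ell)$, let $Q(y,\cdot)$ be the law of $X_0$ given $X_\ell=y$, and let $\nu$ be the law of $X_0$ given $\tau_\cC<\ell$. For measurable $B\subset\sX^2$, the Markov property at $\tau_\cC$ gives
\[
\mu(B)\ge\PP_\pi\big((X_0,X_\ell)\in B,\ \tau_\cC<\ell\big)\ge q_\ell\,(\nu\otimes\pi)(B)-\sum_{j<\ell}s_j\delta_{\ell-j}.
\]
The sequences $s_j$ and $\delta_{\ell-j}$ are monotone in opposite directions, so the last sum is at most $q_\ell D/\ell$ by Chebyshev's sum inequality. Multiplying by $q/q_\ell\le1$ yields
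\[
q\,(\nu\otimes\pi)(B)-\mu(B)\le qD/\ell\le2\eta^2 .
\]
Thus the total mass $d(y)$ of $(q\nu-Q(y,\cdot))^+$ satisfies $\pi(d)\le2\eta^2$. Define the Markov kernel
\[
\tilde Q(y,\cdot)=q\nu+\frac{1-q}{1-q+d(y)}\big(Q(y,\cdot)-q\nu\big)^+ .
\]
For every $y$, we have $\tilde Q(y,\cdot)\ge q\nu$ and $\dtv(\tilde Q(y,\cdot),Q(y,\cdot))\le d(y)$.

We build $\Lambda_y$ backwards from time $t$, in $J=(\lfloor t/\ell\rfloor-1)\vee0$ blocks of length $\ell$. Draw $Y_{t-\ell}$ from $\tilde Q(y,\cdot)$. Then draw $Y_{t-\ell+1}^{t-1}$ from a fixed version of the $\PP_\pi$-law of $X_1^{\ell-1}$ given $(X_0,X_\ell)=(Y_{t-\ell},y)$. This is the first block. Repeat with $Y_{t-\ell}$ in place of $y$, until there are $J$ blocks. Fewer than $2\ell$ coordinates remain, and we set them equal to $x^*$. If $J=0$, all the claims are immediate, so assume $J\ge1$.

The blocks form a Markov chain on $\sX^\ell$, and $\tilde Q\ge q\nu$ shows that its coefficients satisfy $\Delta(k)\le(1-q)^{k-1}$ for $k\ge1$. As a function of the blocks, $h$ has bounded differences $\bar c_i$, the sum of the $c_j$ over block $i$, and $\sum_i\bar c_i^2\le\ell\sum_jc_j^2$. Since
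\[
\frac\ell8\Big(1+\frac2q\Big)=\frac{V_1}4+\frac\ell8\le\frac{V_2}4,
\]
Theorem~\ref{thm:unif} gives the first part of \eqref{eq:ideal}. The laws of block $i$ under $\Lambda_y$ and $\Lambda_{y'}$ are within $(1-q)^{i-1}$ of each other. This is at most $\rme^{1-(t-j)/V_1}$ for every $j$ in that block, so Lemma~\ref{lem:coupling} gives the second part.

It remains to couple $Y$ with $X$. With $Q$ in place of $\tilde Q$ and $y\sim\pi$, the construction produces a stationary path. Hence, for $y\sim\pi$, the joint law of the blocks and $y$ is within $J\pi(d)\le4A\eta$ of the $\PP_\pi$-law of $X_{t-J\ell}^t$. Since $t-J\ell\ge\ell$, replacing $\PP_\pi$ by $\PP_x$ changes the latter law by at most $\delta_\ell\le\eta$. Replacing $y\sim\pi$ by $y\sim P^t(x,\cdot)$ changes the former by at most $\eta$. The two resulting laws are within $6A\eta$ and have the same last marginal. Couple them optimally given $X_t$, conditionally independently of the path after time $t$. The expectation in \eqref{eq:close} is then at most $2\ell+6A\eta N\le16A^2\eta\Theta$.
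\end{proof}

Let $\kappa=(1/V_2-1/V_3)/3$, so that $1/(K\Theta)\le\kappa\le1/V_1\le1/T$.

\medskip\noindent
{\bf Fact 3.} \emph{Let $x\in\cC$, $1\le t\le N$ and $f\in\BD(c)$ with $\max_jc_j\le1/(\eps\Theta)$. Put $\tau=\tau_\cC^t$ and $G=g_\tau(X_0^\tau)$. Then}
\[
\log\EE_x\Big[\exp\Big(G-\EE_x[f(X)]-\frac{V_4}4\sum_{j=1}^\tau c_j^2\Big)\Big]\le K\Theta\sum_{j\ge1}c_j^2\rme^{-\kappa|j-t|}.
\]

\begin{proof}[Proof of Fact 3]
Write $\EE=\EE_x$, take $Y$ from Fact~2, and set
\[
\tilde G=g_\tau(x,Y,X_t^\tau),\quad\bar G=\EE[\tilde G|\cG],\quad U=G-\tilde G,\quad\Sigma=\sum_{j=1}^{t-1}c_j^2,\quad\Pi=\frac{V_4}4\sum_{j=t}^\tau c_j^2 .
\]
The variables $\tau$ and $\Pi$ are $\cG$-measurable. Given $\cG$, $\tilde G$ is a function of $Y$ that belongs to $\BD(c_1,\dots,c_{t-1})$. Let $p=1+\eps$ and $p'=p/\eps$. H\"older's inequality, followed by \eqref{eq:ideal} conditionally on $\cG$, gives
\begin{equation}\label{eq:holder}
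\log\EE\big[\rme^{G-\EE G-\Pi}\big]\le\frac{V_3}4\Sigma+\frac1p\log\EE\big[\rme^{p(\bar G-\EE\bar G-\Pi)}\big]+\frac1{p'}\log\EE\big[\rme^{p'(U-\EE U)}\big].
\end{equation}

We begin with the last term. We have $|U|\le\sum_{j=1}^{t-1}c_j\mathbf 1_{\{X_j\ne Y_j\}}\le2A/\eps$. By Cauchy--Schwarz and \eqref{eq:close}, $\EE[U^2]\le16A^2\eta\Theta\Sigma$. Since $\rme^y\le1+y+y^2\rme^{|y|}$, the last term is at most
\begin{equation}\label{eq:U}
p'\rme^{4Ap'/\eps}\,16A^2\eta\,\Theta\Sigma\le\eps\Theta\Sigma/4,
\end{equation}
once $\eta$ is small enough in terms of $\eps$ and $A$.

For the middle term, let $h(y)=\EE_\pi[f(x,y,X_t,X_{t+1},\dots)]$ for $y\in\sX^{t-1}$. In the expectation that defines $\tilde G$, replace the chain issued from $X_\tau\in\cC$ by a stationary one, using Lemma~\ref{lem:coupling}. Then replace the coordinates $t,\dots,\tau$ by the preceding values of that stationary chain. This comparison, which is the one used in \cite{DG,HLMV}, shows that
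\[
|\tilde G-h(Y)|\le\sum_{j=t}^\tau c_j+\sum_{j>\tau}c_j\delta_{j-\tau}.
\]
With the constant $a=\Lambda_{x^*}(h)$, the second part of \eqref{eq:ideal} now gives
\[
|\bar G-a|\le W:=\sum_{j\ge1}c_j\omega_j,\qquad
\omega_j=\begin{cases}\rme^{1-(t-j)/V_1}&\text{if }j<t,\\ 1&\text{if }t\le j\le\tau,\\ \delta_{j-\tau}&\text{if }j>\tau.\end{cases}
\]
Let $R=\tau-t$. Since $c_j-V_4c_j^2/4\le1/V_4$,
\[
p(W-\Pi)\le p\,\frac{\rme V_1+D}{\eps\Theta}+\frac{R+1}{V_3}\le K+\frac R{V_3}.
\]
Moreover, $\sum_j\omega_j\le K\Theta+R\le K\Theta\rme^{\kappa R}$ and $\omega_j\le\rme^{1+\kappa R-\kappa|j-t|}$. By Cauchy--Schwarz,
\[
W^2\le K\Theta\,\rme^{2\kappa R}\sum_{j\ge1}c_j^2\rme^{-\kappa|j-t|}.
\]
For real $y$ and $b\ge0$, we have $\rme^{y-b}\le1+y+y^2\rme^{(y-b)\vee0}$, as one checks separately for $y\le0$ and $y>0$. Apply this with $y=p(\bar G-a)$ and $b=p\Pi$, and use $\log(1+z)\le z$:
\[
\log\EE\big[\rme^{p(\bar G-a-\Pi)}\big]\le p\,\EE[\bar G-a]+K\Theta\,\EE\big[\rme^{(2\kappa+1/V_3)R}\big]\sum_{j\ge1}c_j^2\rme^{-\kappa|j-t|}.
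\]
As $2\kappa+1/V_3=1/V_2-\kappa$, Fact~1 bounds the last expectation by $1+K/(\kappa V_2)\le K$. So the middle term of \eqref{eq:holder} is at most $K\Theta\sum_{j\ge1}c_j^2\rme^{-\kappa|j-t|}$. Together with \eqref{eq:U}, $V_3+\eps\Theta\le V_4$ and $\EE G=\EE[f(X)]$, this proves Fact~3.
\end{proof}

We now assemble the increments. Let $x\in\cC$, and suppose first that $\max_jc_j\le1/(\eps\Theta)$. Choose $t_1\in\{1,\dots,N\}$ and set
\[
t_k=t_1+(k-1)N,\qquad\tau_0=0,\qquad\tau_k=\tau_\cC^{t_k},\qquad G_k=\EE_x[f(X)|\cF_{\tau_k}].
\]
If $\tau_{k-1}\ge t_k$, then $\tau_k=\tau_{k-1}$ and $G_k=G_{k-1}$. Otherwise $1\le t_k-\tau_{k-1}\le N$, and Fact~3 applies to the chain restarted at $\tau_{k-1}$, with the earlier coordinates held fixed. In both cases,
\[
\EE_x\Big[\exp\Big(G_k-G_{k-1}-\frac{V_4}4\sum_{\tau_{k-1}<j\le\tau_k}c_j^2\Big)\,\Big|\,\cF_{\tau_{k-1}}\Big]\le\exp\Big(K\Theta\sum_jc_j^2\rme^{-\kappa|j-t_k|}\Big).
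\]
The intervals $(\tau_{k-1},\tau_k]$ are disjoint, and $G_k=f(X)$ as soon as $t_k\ge n-1$. Hence
\[
\log\EE_x\big[\rme^{f(X)-\EE_x[f(X)]}\big]\le\frac{V_4}4\|c\|^2+K\Theta\sum_jc_j^2\sum_{k\ge1}\rme^{-\kappa|j-t_k|}.
\]
Averaged over $t_1$, the inner sum is at most $(1+2/\kappa)/N\le K/A$. We fix $A$ so large that the averaged last term is at most $\eps\Theta\|c\|^2$, and then we fix $\eta$.

For general $c$, we truncate as in \cite{DG}. Freezing at $x^*$ the coordinates with $c_j>1/(\eps\Theta)$ changes $f$ by at most $\eps\Theta\|c\|^2$. Thus, for every $c$ and every $f\in\BD(c)$,
\[
\log\EE_x\big[\rme^{f(X)-\EE_x[f(X)]}\big]\le\frac{(1+\eps)^4+12\eps}4\,\Theta\|c\|^2 .
\]
Chernoff's method gives \eqref{eq:mcd} with $1/\beta=\{(1+\eps)^4+12\eps\}\Theta$. Since $\Theta\le H+2T/\eta^2$, the theorem follows after renaming $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
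Let $z_*=(M-1)/(M-r)\in(0,1)$. For $z\in(0,1)$, we have $r+(1-r)/(1-z)\le M$ exactly when $z\le z_*$, with equality only at $z_*$. Fact~4 gives the examples, and Fact~5 shows that no chain has an asymptotically larger hitting time.

\medskip\noindent
{\bf Fact 4.} \emph{$\limsup_{u\downarrow1}\beta_*(u)/\log u\le1/z_*$.}

\begin{proof}[Proof of Fact 4]
Fix $z\in(0,z_*)$ and let $b=(\log u)/z$, with $u$ so close to $1$ that $b<1-r$. On $\sX=\{-1,0,1\}$, take $\cC=\{0\}$ and, for $s=\pm1$,
\[
P(0,0)=r+b,\qquad P(0,s)=\frac{1-r-b}2,\qquad P(s,0)=b,\qquad P(s,s)=1-b .
\]
This chain is reversible and satisfies {\bf H1}, with $\pi(0)=b/(1-r)$ and $H=(1-\pi(0))/b$. The process $|X_n|$ is a two-state chain with second eigenvalue $r$, and the law of $X_n$ under $\PP_0$ is symmetric. Hence $\dtv(P^n(0,\cdot),\pi)\le r^n$, and {\bf H3} holds. As $u\downarrow1$,
\[
\EE_0[u^{\sigma_\cC}]=u\Big(r+b+(1-r-b)\frac{bu}{1-(1-b)u}\Big)\longrightarrow r+\frac{1-r}{1-z}<M,
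\]
so {\bf H2} holds for $u$ close to $1$.

The function $f(x)=\frac12\sum_{i<n}x_i$ is in $\BD(1,\dots,1)$. Since $\EE_\pi[X_{n+1}|X_n]=(1-b)X_n$, its asymptotic variance is
\[
\varsigma^2=\frac{1-\pi(0)}4\cdot\frac{2-b}b .
\]
By the argument leading to \eqref{eq:clt}, any $\beta$ for which \eqref{eq:mcd} holds, even up to a constant prefactor, satisfies $1/\beta\ge(1-b/2)H$. This is equivalent to $z/\log u$ as $u\downarrow1$. Let $z\uparrow z_*$.
\end{proof}

Assumptions {\bf H2} and {\bf H3} imply $\pi(\cC)>0$. Otherwise, a chain started in $\cC$ would return to $\cC$ at most $D$ times in expectation, whereas by {\bf H2} it returns infinitely often. So Lemma~\ref{lem:hit} and Theorem~\ref{thm:hit} apply to every chain in the definition of $\beta_*$.

\medskip\noindent
{\bf Fact 5.} \emph{Along any sequence of chains satisfying {\bf H1}--{\bf H3}, with $M,r,L$ fixed and $u\downarrow1$, we have $\limsup H\log u\le z_*$.}

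\begin{proof}[Proof of Fact 5]
Suppose that $H\log u\ge z$ along a subsequence, for some $z\in(0,1)$. We must show that $z\le z_*$. All limits below are taken along this subsequence, on which $H\to\infty$ while $D$ is fixed.

By Lemma~\ref{lem:hit}, $\pi(\cC)=O(1/H)$. The right side of \eqref{eq:mult} is at most $s_0D=\pi(\cC)D$, so $|S(k\ell)-S(\ell)^k|=O(k/H)$. For $\ell=\lceil\sqrt H\rceil$, \eqref{eq:q} gives $q_\ell\sim\ell/H$. As $S$ is monotone, it follows that
\begin{equation}\label{eq:exp}
S(\lceil yH\rceil)\to\rme^{-y}\qquad\text{for every }y>0 .
\end{equation}

Fix $m\ge1$ and let $\varrho=\inf_{x\in\cC}\PP_x(\sigma_\cC\le m)$. From any point of $\cC$, with probability at least $\varrho^k$, the first $k$ excursions all have length at most $m$. The chain then visits $\cC$ during $[k,km]$. By {\bf H3} at time $k$,
\[
\varrho^k\le Lr^k+km\,\pi(\cC).
\]
Therefore $\limsup\varrho\le L^{1/k}r$ for every $k$, and so $\limsup\varrho\le r$. In each chain, we can thus choose $x\in\cC$ so that
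\begin{equation}\label{eq:escape}
\liminf\PP_x(\sigma_\cC>m)\ge1-r .
\end{equation}

We claim that these excursions last for a time of order $H$. Decomposing according to the value of $\sigma_\cC$, as in the proof of \eqref{eq:mult}, we get for all $n,\ell\ge1$
\[
\PP_x(\sigma_\cC\ge n+\ell)\ge\PP_x(\sigma_\cC\ge n)S(\ell)-\delta_n-\sum_{j=1}^{n-1}\PP_x(\sigma_\cC=j)\delta_{n-j}.
\]
Averaging over $n=1,\dots,m$ gives
\begin{equation}\label{eq:long}
\PP_x(\sigma_\cC>\ell)\ge\PP_x(\sigma_\cC>m)S(\ell)-2D/m .
\end{equation}
On the other hand, by {\bf H2},
\[
M\ge\EE_x[\rme^{z\sigma_\cC/H}]=1+z\int_0^\infty\rme^{zy}\,\PP_x(\sigma_\cC>yH)\,\rmd y .
\]
Fatou's lemma and \eqref{eq:exp}--\eqref{eq:long} yield
\[
M\ge1+z\int_0^\infty\rme^{zy}\big((1-r)\rme^{-y}-2D/m\big)^+\,\rmd y .
\]
Letting $m\to\infty$, we obtain $M\ge1+(1-r)z/(1-z)=r+(1-r)/(1-z)$, that is, $z\le z_*$.
\end{proof}

Since $T$ does not depend on $u$, Theorem~\ref{thm:hit} and Fact~5 give
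\[
\limsup_{u\downarrow1}\frac{\log u}{\beta_*(u)}\le(1+\eps)z_*\qquad\text{for every }\eps>0 .
\]
With Fact~4, this proves the limit. The last assertion of the theorem holds because the proof of Fact~4 uses only sums along reversible three-state chains and allows a prefactor.
\end{proof}

\end{document}
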